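\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{The sharp integrability threshold for a posteriori error estimates in bilinear optimal control with fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how integrable the data must be for the residual estimator of Wang, Wang and Zhou to be reliable in bilinear optimal control of $(-\Delta)^s$ on a Lipschitz polytope in $\R^d$, $d=2,3$. The source lies in $L^q$ and the desired state in $L^r$, with $2\le r\le q\le\infty$. We consider fully discrete and semi-discrete solutions close to a solution that satisfies the second order condition. The existing analysis requires $r>d/(2s)$ and assumes that the discrete states are uniformly bounded. We prove reliability for $r\ge d/(3s)$ without this assumption. For every smaller $r$, reliability fails for a strongly convex problem with a bounded source. Thus $s=d/6$ is the critical order for desired states in $L^2$. If $d/(4s)<r<d/(3s)$ and $1/q+1/r\le 6s/d$, the error is still controlled by an explicit power of the estimator, and this power is optimal when also $1/q+1/r\ge 4s/d$. If $1/q+1/r>6s/d$, we give an example in which no function of the estimator that tends to zero with it bounds the error.
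\end{abstract}

\section{Introduction}
This paper asks for which data the residual estimator of \cite{WWZ} bounds the discretization error in the optimal control problem
\begin{equation}\label{object}
\min_{u\in U_{ad}}J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^sy+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
with $U_{ad}=\{w\in L^\infty(\Omega):a\le w\le b\}$. Here $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polytope, $\lambda>0$, $0<a<b$, and $(-\Delta)^s$, $0<s<1$, is the integral fractional Laplacian, with Fourier symbol $|\xi|^{2s}$. Throughout,
\[
f\in L^q(\Omega),\qquad y_d\in L^r(\Omega),\qquad 2\le r\le q\le\infty .
\]
We allow $y_d$ to be rougher than $f$ because in coefficient identification $y_d$ is a measurement. The natural class for it is $L^2(\Omega)$.

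For $s=1$, a priori estimates for bilinear control go back to Kr\"oner and Vexler \cite{KV}. A posteriori estimates were obtained by Kunisch et al.\ \cite{KLCYL} and by Fuica and Ot\'arola \cite{FO}. In that case $L^2$ data give a bounded state and a bounded adjoint state, so the products in the optimality system cause no loss.

For $s<1$ this is no longer so. Bersetche, Fuica, Ot\'arola and Quero \cite{BFOQ} developed optimality conditions and a priori estimates for \eqref{object}--\eqref{state}. Wang, Wang and Zhou \cite{WWZ} combined their work with the weighted residuals of Faustmann, Melenk and Praetorius \cite{FMP} to obtain an a posteriori estimator $\eta$. The error analysis in both \cite{BFOQ} and \cite{WWZ} takes $f,y_d\in L^r$ with $r>d/(2s)$, and it assumes that the discrete states are uniformly bounded in $L^\infty$. The first requirement excludes general $L^2$ data when $s\le d/4$. The second is not verified there. The recent maximum norm estimate of Li and Wu \cite{LW} does not supply it on adaptive meshes, since it concerns quasi-uniform meshes and contains a logarithm. We know of no result showing whether either requirement is necessary.

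In the present work we show that the second requirement can be dropped and that the first can be lowered to an exact threshold. Put
\begin{equation}\label{nu}
\nu:=\max\Big\{0,\frac dr-3s\Big\},\qquad \gamma:=\frac{d-2\nu}{d+2\nu},
\end{equation}
and consider the condition
\begin{equation}\label{H}
\frac1r\le\frac{4s}d\quad\text{and}\quad\frac1q+\frac1r\le\frac{6s}d,\quad\text{at least one of them strictly}.\tag{H}
\end{equation}
It holds whenever $r\ge d/(3s)$. Let $\|\mathbf e\|$ be the sum of the energy errors of the state and the adjoint state and the $L^2$ error of the control. The following results apply to both schemes of \cite{WWZ}. They concern discrete solutions whose control is close in $L^2$ to a solution satisfying the second order condition \eqref{ssc}.
\begin{enumerate}
\item If $r\ge d/(3s)$, then $\|\mathbf e\|\le C\eta$ on all bisection meshes, with no boundedness assumption on the discrete states (Theorem \ref{upper}).
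\item If $r<d/(3s)$, this estimate fails for a fixed problem with $f\in L^\infty$ and a strongly convex reduced functional (Corollary \ref{threshold}). The meshes are uniform for the semi-discrete scheme and locally refined for the fully discrete scheme.
\item Under \eqref{H}, $\|\mathbf e\|\le C(\eta^\gamma+\eta)$, and a computable multiple of $\eta$ is reliable (Theorem \ref{upper}). If moreover $\nu>0$ and $1/q+1/r\ge4s/d$, the exponent $\gamma$ is optimal (Theorem \ref{lower}).
\item If $1/q+1/r>6s/d$, there is a problem for which no function of $\eta$ that tends to zero with $\eta$ bounds the error. Its solution is the unique global minimizer and has quadratic growth (Theorem \ref{none}).
\end{enumerate}
Consequently the estimator is reliable for all $y_d\in L^2$ exactly when $s\ge1/3$ in the plane and $s\ge1/2$ in space. For $d=2$ and $s=1/4$, values used in the experiments of \cite{WWZ}, the optimal power for $f\in L^\infty$ and $y_d\in L^2$ is $\eta^{3/5}$.

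Fractional powers of an estimator also occur in unregularized problems, where they come from a weak growth condition; see Fuica and Jork \cite{FJ}. Here the cause is a spike in the adjoint state. A spike of height $M$ and width $h$ multiplies an error by $Mh^s$ when it passes from the state to the control, and again when it passes from the control to the adjoint state. Data in $L^r$ permit $M\approx h^{2s-d/r}$, so $Mh^s$ can be large precisely when $r<d/(3s)$.

The upper bound follows the auxiliary control argument of \cite{FO,WWZ} and the usual splitting along the extended critical cone \cite{CT}. The examples use the classical gliding hump method. The last one is an instance of the two-norm discrepancy \cite{CT}.

Section 2 fixes the notation and collects auxiliary results. Section 3 treats the state equation, and Section 4 the optimality conditions and the two schemes. The upper bounds are proved in Section 5. Section 6 contains the examples and lists the cases that remain open.

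\section{Preliminaries}
\subsection{Sobolev spaces}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the integral of a product over $\Omega$. Let $A=(-\Delta)^s$, and let $V=\widetilde H^s(\Omega)$ consist of the functions in $H^s(\R^d)$ that vanish outside $\Omega$. With $\mathcal A$ the bilinear form of $A$, we set $\|v\|_V^2=\mathcal A(v,v)$. The pointwise projection onto $[a,b]$ is $\Pi$. Constants $C,c>0$ never depend on the mesh.

Put $2^*=2d/(d-2s)$ and $2_*=2d/(d+2s)$. Then $V\hookrightarrow L^{2^*}$ and $L^{2_*}\hookrightarrow V^*$, and $V\hookrightarrow L^2$ is compact. If $|v|\le b-a$ and $0\le\beta<d/2$, H\"older's inequality gives
\begin{equation}\label{prod}
\|v\phi\|_{V^*}\le C\|v\phi\|_{2_*}\le C\|\phi\|_{d/(s+\beta)}\|v\|_{2d/(d-2\beta)}\le C\|\phi\|_{d/(s+\beta)}\|v\|^{1-2\beta/d}.
\end{equation}

\subsection{Discretization and mesh-refinement}
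A mesh $\T$ is a conforming refinement, by newest vertex bisection, of an initial mesh $\T_0$ that satisfies the matching condition of \cite{St}. The space $V_\T\subset V$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega$. The uniform refinements of $\T_0$ are $\T_\ell$, with spaces $V_\ell$ and maximal diameters $h_\ell$. Bisection is local: if we start from $\T_\ell$ and repeatedly refine elements that meet a given set, only elements within distance $Ch_\ell$ of that set change \cite[Section 5]{St}.

Let $h_\T|_T=|T|^{1/d}$. The residual weight is $\widetilde h_\T^s=h_\T^s$ for $s\le1/2$, and $\widetilde h_\T^s|_T=h_\T^{1/2}\dist(\cdot,\partial T)^{s-1/2}$ for $s>1/2$.

\subsection{Auxiliary results}
\begin{Lemma}[{\cite[Lemma 3.2 and Theorem 2.7]{FMP}}]
The Scott--Zhang projection $J_\T$ onto $V_\T$ is uniformly bounded in $V$, and
\begin{align}
\|\widetilde h_\T^{-s}(1-J_\T)v\|&\le C\|v\|_V&&\forall v\in V,\label{sz}\\
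\|\widetilde h_\T^{s}AW\|&\le C\|W\|_V&&\forall W\in V_\T.\label{inv}
\end{align}
\end{Lemma}

The next lemma replaces the assumption that the discrete states are bounded. Only one of the two pairs in it needs additional integrability.

\begin{Lemma}\label{trunc}
Let $Y,Z,Y',Z'\in V$ and $0\le\beta<d/2$. Put $E=\|Y-Y'\|_V+\|Z-Z'\|_V$, and suppose that $N=\|Y'\|_{d/(s+\beta)}+\|Z'\|_{d/(s+\beta)}$ is finite. Then
\[
\|\Pi(YZ/\lambda)-\Pi(Y'Z'/\lambda)\|\le C\big((NE)^{d/(d+2\beta)}+E\big).
\]
\end{Lemma}
\begin{proof}
Let $v=|\Pi(YZ/\lambda)-\Pi(Y'Z'/\lambda)|$. Then $v\le b-a$, and hence
\[
\lambda v^2\le v|Z'|\,|Y-Y'|+v|Y'|\,|Z-Z'|+(b-a)|Y-Y'|\,|Z-Z'|.
\]
Integration and \eqref{prod} give $\|v\|^2\le CNE\|v\|^{1-2\beta/d}+CE^2$, which implies the claim.
\end{proof}

Let $\I g=c_\I|\cdot|^{2s-d}*g$ be the Riesz potential, so that $A\I g=g$. Functions on $\Omega$ are extended by zero. By the Hardy--Littlewood--Sobolev inequality \cite[Chapter V]{Stein} and H\"older's inequality,
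\begin{equation}\label{hls}
\|\I g\|_{n}\le C\|g\|_p\quad\text{if }p>1\text{ and }\frac1p-\frac1n\le\frac{2s}d,
\end{equation}
where the last inequality must be strict when $n=\infty$. For $s<1/2$ and a bounded Lipschitz function $v$ on $\R^d$, splitting the singular integral at the radius $\sup|v|/\Lip(v)$ gives
\begin{equation}\label{lip}
\sup|Av|\le C(\sup|v|)^{1-2s}\Lip(v)^{2s}.
\end{equation}

\begin{Lemma}\label{cut}
Let $s<d/6$. Let $\chi$ be Lipschitz, compactly supported in $\Omega$ and equal to $1$ near $x_0$, and put $\Theta_h(x)=(1+|x-x_0|/h)^{2s-d}$. For small $h$, with constants independent of $h$,
\begin{equation}\label{theta}
\Theta_h\ge ch^{d-2s}\ \text{ in }\Omega,\qquad\|\Theta_h\|_p\le Ch^{d/p}\ \text{ for }2_*\le p\le\infty .
\end{equation}
If $g$ is Lipschitz, $|g|\le1$ and $\supp g\subset\overline B(x_0,2h)$, then $\chi\I g$ is Lipschitz and
\begin{equation}\label{cutoff}
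|\I g|+|A(\chi\I g)-g|\le Ch^{2s}\Theta_h\quad\text{in }\Omega,
\end{equation}
with $C$ independent of $g$. If also $\Lip(g)\le C/h$, then $|Ag|\le Ch^{-2s}\Theta_h$.
\end{Lemma}
\begin{proof}
The lower bound in \eqref{theta} holds because $\Omega$ is bounded. The norm bound holds because $d>6s$ is equivalent to $(d-2s)2_*>d$. The bound for $\I g$ is read off from the kernel, and $\nabla\I g=\I\nabla g$ is bounded. The function $(1-\chi)\I g$ and its gradient are $O(h^d)$ on $\R^d$. Thus \eqref{lip} gives $|A(\chi\I g)-g|\le Ch^d\le Ch^{2s}\Theta_h$ in $\Omega$. For the last claim use \eqref{lip} in $B(x_0,4h)$, and $|Ag(x)|\le Ch^d|x-x_0|^{-d-2s}$ outside.
\end{proof}

\section{The state equation}
For $w\in U_{ad}$ and $g\in V^*$, let $G_wg\in V$ be the weak solution of $(A+w)G_wg=g$ in $\Omega$, and let $G_{w,\T}g\in V_\T$ be its Galerkin approximation. Both operators are symmetric and have norm at most $1$ from $V^*$ to $V$.

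\subsection{Regularity estimate}
We use the standard comparison with the Riesz potential.
\begin{Lemma}\label{comp}
For $g\in L^2(\Omega)$ we have $|G_wg|\le\I|g|$. Hence $G_w$, extended by density, satisfies the bounds \eqref{hls} uniformly in $w\in U_{ad}$.
\end{Lemma}
\begin{proof}
The function $\I|g|\ge0$ has finite energy on $\R^d$, so $v=(G_wg-\I|g|)_+$ belongs to $V$. Then
\[
\|v\|_V^2\le\mathcal A(G_wg-\I|g|,v)=(g-|g|-wG_wg,v)\le0 .
\]
The same argument applies to $-g$.
\end{proof}

\subsection{Error estimates for the state equation}
\begin{Lemma}
Let $g\in L^2(\Omega)$, $w\in U_{ad}$ and $W=G_{w,\T}g$. Then
\begin{equation}\label{post}
\|G_wg-W\|_V\le C\|\widetilde h_\T^s(g-wW-AW)\|.
\end{equation}
If $s<1/2$ and $\T$ refines $\T_\ell$, then
\begin{equation}\label{prior}
\|G_wg-W\|_V\le Ch_\ell^s\|g\|.
\end{equation}
\end{Lemma}
\begin{proof}
Galerkin orthogonality and \eqref{sz} give \eqref{post}, as in \cite[Lemma 3.3]{WWZ}. For $s<1/2$, \cite[Theorem 1.1]{BN} bounds the norm of $G_wg$ in
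\[
(L^2,H_0^1)_{2s,\infty}=(V,H^1_0)_{s/(1-s),\infty}
\]
by $C\|g-wG_wg\|\le C\|g\|$. The operator $1-J_{\T_\ell}$ has norm $O(1)$ on $V$ and norm $O(h_\ell^{1-s})$ from $H_0^1$ to $V$. Interpolation and C\'ea's lemma give \eqref{prior}.
\end{proof}

\section{The optimal control problem}
\subsection{First and second order optimality conditions}
For $w\in U_{ad}$ put $y_w=G_wf$, $z_w=G_w(y_w-y_d)$ and $j(w)=J(y_w,w)$. For $L^2$ data, $j$ has a global minimizer, and its derivatives in a direction $v\in L^\infty(\Omega)$ are
\begin{align*}
j'(w)v&=(\lambda w-y_wz_w,v),\\
j''(w)v^2&=\lambda\|v\|^2+\|G_w(vy_w)\|^2+2(vz_w,G_w(vy_w));
\end{align*}
see \cite[Theorems 4.1, 4.3 and 4.5]{BFOQ}. Every local minimizer $u$ solves
\begin{equation}\label{os}
y=G_uf,\qquad z=G_u(y-y_d),\qquad u=\Pi(yz/\lambda).
\end{equation}
Given a solution of \eqref{os}, put $\Lambda=\lambda u-yz$. Let $\mathcal C^\kappa_u$ be the set of $v\in L^\infty(\Omega)$ with $v\ge0$ where $u=a$, $v\le0$ where $u=b$, and $v=0$ where $|\Lambda|>\kappa$. The second order condition used in \cite{WWZ} is that, for some $\kappa,\mu>0$,
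\begin{equation}\label{ssc}
j''(u)v^2\ge\mu\|v\|^2\qquad\forall v\in\mathcal C_u^\kappa .
\end{equation}

Under \eqref{H} we have $0\le\nu\le s$ and $s+\nu<d/2$. We set
\[
p_1=\frac d{s-\nu},\qquad p_2=\frac d{s+\nu},\qquad F=\|f\|_q+\|y_d\|_r .
\]
Thus $2<p_2\le d/s\le p_1\le\infty$ and $1/p_1+1/p_2=2s/d$.

\begin{Lemma}\label{smooth}
Assume \eqref{H}. For $w,w'\in U_{ad}$, with $C$ independent of the data,
\begin{equation}\label{lipgrad}
\|y_w\|_{p_1}+\|z_w\|_{p_2}\le CF,\qquad\|y_wz_w-y_{w'}z_{w'}\|\le CF^2\|w-w'\|.
\end{equation}
Moreover $j''(w)v^2=\lambda\|v\|^2+(K_wv,v)$, where $K_w$ is a compact self-adjoint operator on $L^2(\Omega)$ of norm at most $CF^2$, and
\begin{equation}\label{diff}
\|y_wz_w-y_{w'}z_{w'}-K_w(w'-w)\|=o(\|w'-w\|)\quad\text{as }w'\to w\text{ in }L^2 .
\end{equation}
\end{Lemma}
\begin{proof}
We have $d/r\le3s+\nu$ and $d/q\le3s-\nu$, the latter strictly if $p_1=\infty$. Lemma \ref{comp} and \eqref{hls} therefore give majorants independent of $w$:
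\begin{equation}\label{major}
|y_w|\le\I|f|\in L^{p_1}\cap L^r,\qquad|z_w|\le\I\big((\I|f|)|_\Omega+|y_d|\big)\in L^{p_2}.
\end{equation}
This proves the first bound. With $v=w'-w$, subtraction of the equations gives
\begin{equation}\label{differences}
y_{w'}-y_w=-G_w(vy_{w'}),\qquad z_{w'}-z_w=G_w(y_{w'}-y_w-vz_{w'}).
\end{equation}
Hence $y_wz_w-y_{w'}z_{w'}=K[y_w,y_{w'},z_{w'}]v$, where
\[
K[\phi,\phi',\psi]v=\psi\,G_w(v\phi')+\phi\,G_wG_w(v\phi')+\phi\,G_w(v\psi).
\]
Define $2\le n_1\le n_2<\infty$ by $1/n_i=1/2-1/p_i$. Since $1/p_1+1/p_2=2s/d$, Lemma \ref{comp} yields, for all $v\in L^2$,
\[
\|G_w(v\phi')\|_{n_2}\le C\|\phi'\|_{p_1}\|v\|,\qquad\|G_w(v\psi)\|_{n_1}\le C\|\psi\|_{p_2}\|v\| .
\]
Also $G_w$ is bounded on $L^{n_1}$. So each of the three terms of $K$, viewed as an operator on $L^2$, is a bounded bilinear function of two of the arguments $\phi,\phi'\in L^{p_1}$ and $\psi\in L^{p_2}$. This proves the second bound in \eqref{lipgrad}.

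Put $K_w=K[y_w,y_w,z_w]$. It is self-adjoint and represents $j''(w)-\lambda$. Replacing $y_w$ and $z_w$ by bounded truncations approximates it in norm by compact operators, so it is compact.

For \eqref{diff} it suffices that $(y_{w'},z_{w'})\to(y_w,z_w)$ in $L^{p_1}\times L^{p_2}$. By \eqref{differences} and the bounds above, the convergence holds in $L^2$. For finite exponents we conclude by \eqref{major} and dominated convergence. If $p_1=\infty$, we use $\|y_{w'}-y_w\|_\infty\le C\|vy_{w'}\|_{d/s}\to0$.
\end{proof}

\begin{Lemma}\label{growth}
Assume \eqref{H}, and let $u$ satisfy \eqref{os} and \eqref{ssc}. Put $\mu_0=\min\{\mu,\lambda\}$. There is $\delta_0>0$ such that
\[
j'(w)(w-u)\ge\tfrac12\mu_0\|w-u\|^2\qquad\text{if }w\in U_{ad},\ \|w-u\|\le\delta_0 .
\]
\end{Lemma}
\begin{proof}
For each $\eps>0$ there is $C_\eps$ with $\|K_uv\|\le\eps\|v\|+C_\eps\|v\|_1$ on $L^2$. Otherwise there would be unit vectors tending to zero in $L^1$, hence weakly in $L^2$, whose images do not tend to zero. This would contradict compactness.

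Split $v=w-u$ into $v_1=v\mathbf 1_{\{|\Lambda|>\kappa\}}$ and $v_0=v-v_1\in\mathcal C_u^\kappa$. Since $\Lambda v\ge0$ pointwise, $(\Lambda,v)\ge\kappa\|v_1\|_1$. By \eqref{diff},
\begin{align*}
j'(w)v&=(\Lambda,v)+j''(u)v_0^2+\lambda\|v_1\|^2+(K_uv_1,v+v_0)+o(\|v\|^2)\\
&\ge(\kappa-2C_\eps\|v\|)\|v_1\|_1+(\mu_0-2\eps)\|v\|^2+o(\|v\|^2).
\end{align*}
Take $\eps=\mu_0/8$ and then $\delta_0$ small.
\end{proof}

\subsection{Discrete schemes for the optimal control problem}
The fully discrete scheme minimizes $J(G_{w,\T}f,w)$ over the piecewise constant $w\in U_{ad}$. The semi-discrete scheme minimizes it over all of $U_{ad}$. Let $P$ be the elementwise mean in the first case and the identity in the second. A \emph{discrete solution} is a solution of
\begin{equation}\label{dos}
y_\T=G_{u_\T,\T}f,\qquad z_\T=G_{u_\T,\T}(y_\T-y_d),\qquad u_\T=\Pi\big(P(y_\T z_\T)/\lambda\big).
\end{equation}
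Both schemes have minimizers, and every local minimizer solves \eqref{dos}.

\section{A posteriori error analysis}
Up to fixed positive weights, the estimator of \cite{WWZ} is $\eta=(\eta_y^2+\eta_z^2+\eta_u^2)^{1/2}$, where
\begin{gather*}
\eta_y=\|\widetilde h_\T^s(f-u_\T y_\T-Ay_\T)\|,\qquad\eta_z=\|\widetilde h_\T^s(y_\T-y_d-u_\T z_\T-Az_\T)\|,\\
\eta_u=\|u_\T-\Pi(y_\T z_\T/\lambda)\|.
\end{gather*}
For the semi-discrete scheme $\eta_u=0$. We write $e_y=y-y_\T$, $e_z=z-z_\T$, $e_u=u-u_\T$, and
\[
\|\mathbf e\|=\|e_y\|_V+\|e_z\|_V+\|e_u\|,\qquad N_\T=1+\|y_\T\|_{d/s}+\|z_\T\|_{d/s}.
\]
The problem need not be convex, so we state the closeness of $u_\T$ to $u$ as a hypothesis.

\begin{Theorem}\label{upper}
Assume \eqref{H}, and let $(y,z,u)$ satisfy \eqref{os} and \eqref{ssc}. There are $\delta,C>0$ such that, for both schemes and on every mesh, every discrete solution with $\|e_u\|\le\delta$ satisfies
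\begin{gather}
\|e_u\|\le C\big(\eta^{d/(d+2\nu)}+\eta\big),\qquad\|\mathbf e\|\le C(\eta^\gamma+\eta),\label{holder}\\
\|\mathbf e\|\le CN_\T^2\,\eta .\label{weighted}
\end{gather}
In particular $\|\mathbf e\|\le C\eta$ if $r\ge d/(3s)$.
\end{Theorem}
\begin{proof}
Write $(Y,Z,U)$ for the discrete solution. By \eqref{post} and the stability of $G_U$,
\begin{equation}\label{res}
\|Y-y_U\|_V+\|Z-z_U\|_V\le C\eta .
\end{equation}
Let $\hat u=\Pi(y_Uz_U/\lambda)$. By \eqref{lipgrad}, $\|\hat u-u\|\le C\|e_u\|\le\delta_0$ if $\delta$ is small. Since $(\lambda\hat u-y_Uz_U,\hat u-u)\le0$, Lemma \ref{growth} and \eqref{lipgrad} give
\[
\tfrac12\mu_0\|\hat u-u\|^2\le(y_Uz_U-y_{\hat u}z_{\hat u},\hat u-u)\le C\|U-\hat u\|\,\|\hat u-u\| .
\]
Therefore
\[
\|e_u\|\le C\|U-\hat u\|\le C\eta_u+C\|\Pi(YZ/\lambda)-\Pi(y_Uz_U/\lambda)\| .
\]
Lemma \ref{trunc} with $\beta=\nu$ and $(Y',Z')=(y_U,z_U)$ now proves the first bound in \eqref{holder}. With $\beta=0$ and the two pairs interchanged, it gives $\|e_u\|\le CN_\T\eta$.

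Since $p_1\ge d/s$, \eqref{differences} and \eqref{prod} yield
\[
\|y-y_U\|_V\le C\|e_u\|,\qquad\|z-z_U\|_V\le C\|e_u\|+\|e_uz_U\|_{V^*}.
\]
We estimate the last term by \eqref{prod} in two ways:
\[
\|e_uz_U\|_{V^*}\le C\|e_u\|^{1-2\nu/d},\qquad\|e_uz_U\|_{V^*}\le CN_\T\|e_u\|+C\|z_U-Z\| .
\]
Together with \eqref{res}, the first gives the second bound in \eqref{holder}, because all powers of $\eta$ that occur lie between $\gamma$ and $1$. The second gives \eqref{weighted}.
\end{proof}

\section{Examples}
In this section $r<d/(3s)$, so that $s<d/6\le1/2$. A pair $(y,z)$ of Lipschitz functions with compact support in $\Omega$ \emph{generates} the control and data
\begin{equation}\label{generate}
u=\Pi(yz/\lambda),\qquad f=(A+u)y,\qquad y_d=y-(A+u)z .
\end{equation}
These data are bounded by \eqref{lip}, and $(y,z,u)$ solves \eqref{os} for them. We write $u^i,f^i,y_d^i$ for the functions generated by $(y^i,z^i)$.

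Suppose that pairs $(y^k,z^k)$ are supported in disjoint balls and that $\sum_k(\|f^k\|_q+\|y_d^k\|_r)<\infty$. Then $y=\sum y^k$ and $z=\sum z^k$ converge in $V$, by the stability of $G_{u^k}$. Each partial sum generates the corresponding partial sum of the data. In the limit, $(y,z,\Pi(yz/\lambda))$ solves \eqref{os} for $f=\sum f^k$ and $y_d=\sum y_d^k$. Both examples have this form.

\subsection{Sharpness of the threshold and of the exponents}
Assume \eqref{H}, so that $0<\nu\le s$, and put
\[
\tau=\max\Big\{0,\,4s-\frac dq-\frac dr\Big\}=\max\Big\{0,\,s-\nu-\frac dq\Big\}.
\]
For $h=h_\ell$ and $L=|\log h|$ define
\begin{equation}\label{scales}
M=\frac{h^{-s-\nu}}L,\qquad t=\frac{h^\tau}{L^2},\qquad m=\frac tM,\qquad\rho=mh^{d/2-s}=\frac{h^{d/2+\tau+\nu}}L .
\end{equation}
The adjoint state will have a spike of height $M$. The state will have a perturbation of height $m$ and energy norm $O(\rho)$ that the Galerkin method misses. Their product raises the exact control by about $t$, while the discrete control stays at $a$. As $\ell\to\infty$ we have $t\to0$ and $Mh^s\to\infty$, while
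\begin{equation}\label{relations}
Mh^{2s}\le L^{-1},\qquad Mh^{d/r-2s}=L^{-1},\qquad mh^{d/q-2s}\le L^{-1}.
\end{equation}

\begin{Lemma}\label{step}
There is $\eps_0\in(0,1/2]$ with the following property. Let $B\Subset\Omega$ be a ball. Let $y^0,z^0\in\bigcup_iV_i$ have compact support in $\Omega\setminus\overline B$, with $\|y^0\|_\infty+\|z^0\|_{d/(2s)}<\eps_0$. For all large $\ell$ there are $y^1,z^1\in\bigcup_iV_i$ supported in $B$, an element $T\subset B$ of $\T_\ell$, and for each scheme a refinement $\T$ of $\T_\ell$, such that:
\begin{enumerate}
\item[(i)] $\|y^1\|_\infty+\|z^1\|_{d/(2s)}+\|f^1\|_q+\|y_d^1\|_r\le C/L$.
\item[(ii)] If $\|f-f^0-f^1\|+\|y_d-y_d^0-y_d^1\|\le h\rho$, every discrete solution on $\T$ for the data $f,y_d$ satisfies $\eta+\|u_\T-u^0\|\le C\rho$ and
\[
u^1-u_\T\ge ct,\qquad z_\T-z^1\ge ctMh^{2s}\qquad\text{on }T .
\]
\item[(iii)] For the semi-discrete scheme $\T=\T_\ell$, and in (ii) also $\|y_\T\|_\infty\le1$ and $N_\T\le CMh^s$.
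\end{enumerate}
The constants $C,c$ may depend on $B,y^0,z^0$, but not on $\ell$.
\end{Lemma}

\begin{proof}
\emph{Step 1. Construction.} Let $x_0$ be the centre of $B$ and $\Theta=\Theta_h$. Fix $\chi\in\bigcup_iV_i$, supported in $B$, with $0\le\chi\le1$ and $\chi=1$ near $x_0$. For large $\ell$ we have $\chi,y^0,z^0\in V_\ell$. Let $T\in\T_\ell$ contain $x_0$, and let $\phi\in V_\ell$ be the sum of the hat functions at its vertices. Then $0\le\phi\le1$, $\phi=1$ on $T$, and $\omega:=\supp\phi\subset\overline B(x_0,2h)$.

Let $T'\in\T_\ell$ contain a point at distance $5h$ from $x_0$. Let $\vartheta\ge0$ be a fixed nonzero smooth bump, rescaled to have compact support in the inscribed ball of $T'$. Put
\[
\psi=-c_1h^{2-2s}(-\Delta)^{1-s}\vartheta .
\]
Outside $T'$, $\psi$ is a positive multiple of $h^{2-2s}\vartheta*|\cdot|^{2s-2-d}$. So we can fix $c_1$, independent of $h$, with $\psi\ge3$ on $\omega$. By scaling, $|\psi|\le C\Theta$. The function
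\[
\xi:=A\psi=c_1h^{2-2s}\Delta\vartheta
\]
is supported in $T'$ and satisfies $|\xi|\le Ch^{-2s}$. It is orthogonal to every function that is affine on $T'$. Since $(1-\chi)\psi$ and its gradient are $O(h^d)$, \eqref{lip} and \eqref{theta} give $|A(\chi\psi)-\xi|\le C\Theta$ in $\Omega$. Define
\begin{gather*}
Y^1=\frac{\lambda a-t}M\,\chi,\qquad Z^1=M\phi,\qquad y^1=Y^1+m\chi\psi,\\
H(x,\zeta)=\big(\Pi(y^1(x)\zeta/\lambda)-a\big)\zeta,\qquad g=H(\cdot,Z^1),\qquad z^1=Z^1-\chi\I g .
\end{gather*}
The function $H$ is Lipschitz in $\zeta$ with constant $2b$, as differentiation shows.

\emph{Step 2. Estimates for the new pair.} We have $y^1Z^1=(\lambda a-t+t\psi)\phi$. Thus $g$ is Lipschitz and supported in $\omega$, with $0\le g\le CtM$, and $g\ge ctM$ on $T$. Consequently $0\le\I g\le CtMh^{2s}\Theta$, and $\I g\ge ctMh^{2s}$ on $T$. It follows that
\[
|y^1|\le C/M,\qquad|z^1|\le CM\Theta,\qquad0\le u^1-a\le Ct\Theta .
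\]
On $T$ we have $y^1z^1\ge(\lambda a+2t)(1-Cth^{2s})\ge\lambda a+t$. Hence
\begin{equation}\label{onT}
u^1-a\ge ct,\qquad Z^1-z^1\ge ctMh^{2s}\qquad\text{on }T .
\end{equation}
Define $R_y$ and $R_z$ by
\begin{equation}\label{defR}
f^1=(A+a)Y^1+m\xi+R_y,\qquad Y^1-y_d^1=(A+a)Z^1+R_z .
\end{equation}
By \eqref{generate},
\begin{align*}
R_y&=m\big(A(\chi\psi)-\xi\big)+am\chi\psi+(u^1-a)y^1,\\
R_z&=-m\chi\psi-\big(A(\chi\I g)-g\big)-a\chi\I g+H(\cdot,z^1)-H(\cdot,Z^1).
\end{align*}
Using \eqref{cutoff} and $tMh^{2s}=mh^{-2s}(Mh^{2s})^2$, we obtain
\begin{equation}\label{smallR}
|R_y|+|R_z|\le C(m+tMh^{2s})\Theta\le CL^{-2}mh^{-2s}\Theta .
\end{equation}
Lemma \ref{cut} gives $|A\phi|\le Ch^{-2s}\Theta$. So \eqref{defR} implies
\[
|f^1|\le C/M+Cmh^{-2s}\Theta,\qquad|y_d^1|\le C/M+CMh^{-2s}\Theta .
\]
Now (i) follows from \eqref{theta} and \eqref{relations}.

Keeping $\ell$ fixed, we replace $y^1$ and $z^1$ by their nodal interpolants in $V_i$. As $i\to\infty$, these converge uniformly with bounded Lipschitz constants. By \eqref{lip}, the generated control and data converge uniformly too. Hence for large $i$ the supports stay in $B$, and (i), \eqref{onT} and \eqref{smallR} persist with the constants changed by a fixed factor. Here $R_y,R_z$ are again defined by \eqref{defR}.

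\emph{Step 3. An approximate discrete solution.} For the semi-discrete scheme let $\T=\T_\ell$. For the fully discrete scheme, refine the elements that meet $\supp(y^0z^0)$ until $\|(1-P)(y^0z^0)\|_\infty\le h\rho$. For large $\ell$ this leaves all elements meeting $\overline B$ unchanged. Put
\[
Y^*=y^0+Y^1,\qquad Z^*=z^0+Z^1,\qquad U^*=\Pi\big(P(Y^*Z^*)/\lambda\big).
\]
Then $Y^*,Z^*\in V_\T$ and $Y^*Z^*=y^0z^0+(\lambda a-t)\phi$. Thus $U^*=a$ on $B$, $\Pi(Y^*Z^*/\lambda)=u^0$, and $|U^*-u^0|\le h\rho/\lambda$. For data as in (ii), it follows from \eqref{defR}, \eqref{smallR} and \eqref{theta} that
\begin{gather*}
f=(A+U^*)Y^*+m\xi+R_1,\qquad Y^*-y_d=(A+U^*)Z^*+R_2,\\
\|R_i\|_{V^*}+h^s\|R_i\|\le C\sigma\quad(i=1,2),\qquad\sigma:=\rho/L^2 .
\end{gather*}

\emph{Step 4. Every discrete solution is close to it.} Let $(Y,Z,U)$ solve \eqref{dos}. Put $v=U-U^*$, $\delta Y=Y-Y^*$, $\delta Z=Z-Z^*$ and $G=G_{U,\T}$. Since $T'\in\T$, we have $G\xi=0$. Therefore
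\begin{equation}\label{deltas}
\delta Y=G(R_1-vY^*),\qquad\delta Z=G(\delta Y+R_2-vZ^*).
\end{equation}
Below, $C_0$ denotes constants that are independent of $B,y^0,z^0$ and $\eps_0$ as well. For large $\ell$, by \eqref{relations},
\[
\|Y^*\|_\infty\le\eps_0,\qquad\|Z^*\|_{d/(2s)}+h^s\|Z^*\|_{d/s}\le\eps_0 .
\]
For $\varphi\in L^2$, split $G\varphi=G_U\varphi+(G-G_U)\varphi$. Lemma \ref{comp} bounds the first part in $L^{2d/(d-4s)}$, and \eqref{prior} bounds the second in $V$. H\"older's inequality and \eqref{prod} then give
\begin{equation}\label{cross}
|(vZ^*,G\varphi)|\le C_0\eps_0\|v\|\,\|\varphi\|.
\end{equation}
By symmetry, $\|G(vZ^*)\|\le C_0\eps_0\|v\|$. Thus
\begin{equation}\label{l2}
\|\delta Y\|_V+\|\delta Z\|\le C_0\eps_0\|v\|+C\sigma .
\end{equation}
We also use the embedding $V\hookrightarrow L^{2^*}$ combined with an inverse inequality:
\begin{equation}\label{point}
\|W\|_{L^\infty(S)}\le Ch^{s-d/2}\|W\|_V\qquad(W\in V_\T,\ S\in\T\cap\T_\ell).
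\end{equation}
Note that $h^{s-d/2}\sigma=m/L^2$.

The product $(\lambda U^*-P(Y^*Z^*))v$ is nonnegative everywhere and at least $t|v|$ on $\omega$. Also $Pv=v$ and $(\lambda U-YZ,v)\le0$. Hence
\begin{equation}\label{vi}
\lambda\|v\|^2+t\|v\|_{L^1(\omega)}\le(vZ^*,\delta Y)+(vY^*,\delta Z)+(v,\delta Y\,\delta Z).
\end{equation}
By \eqref{deltas}, \eqref{cross} and \eqref{point},
\begin{align*}
(vZ^*,\delta Y)&=-(vZ^*,G(vY^*))+(vz^0,GR_1)+(vZ^1,GR_1)\\
&\le C_0\eps_0^2\|v\|^2+C\sigma\|v\|+CtL^{-2}\|v\|_{L^1(\omega)} .
\end{align*}
For large $\ell$ the last term is absorbed by the left side of \eqref{vi}. The other two terms on the right of \eqref{vi} sum to at most $\eps_0\|v\|\|\delta Z\|+(b-a)\|\delta Y\|\|\delta Z\|$. With \eqref{l2} we obtain
\[
\lambda\|v\|^2\le C_0\eps_0^2\|v\|^2+C\sigma\|v\|+C\sigma^2 .
\]
We fix $\eps_0$ so that $C_0\eps_0^2\le\lambda/2$. Then $\|v\|+\|\delta Y\|_V\le C\sigma$. Since $\|Z^*\|_{d/s}\le CMh^s$, \eqref{deltas} and \eqref{prod} give $\|\delta Z\|_V\le CMh^s\sigma$.

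On $\omega$ we have $|Y^*|\le C/M$ and $|Z^*|\le M$. There \eqref{point} gives $|\delta Y|\le Cm/L^2$ and $|\delta Z|\le Cth^s/L^2$. Consequently
\[
YZ\le\lambda a-t+Ct/L^2<\lambda a\qquad\text{on }\omega .
\]
As $\omega$ is a union of elements, $U=\Pi(YZ/\lambda)=a$ on $\omega$. So $vZ^*=vz^0$, and \eqref{deltas} improves the bound to
\begin{equation}\label{close}
\|v\|+\|\delta Y\|_V+\|\delta Z\|_V\le C\sigma .
\end{equation}

\emph{Step 5. Conclusion.} The state and adjoint residuals are
\[
m\xi+R_1-vY^*-(A+U)\delta Y,\qquad\delta Y+R_2-vz^0-(A+U)\delta Z .
\]
We have $h_\T\le h$ and $h^s\|m\xi\|\le C\rho$. Thus \eqref{inv} and \eqref{close} give $\eta_y+\eta_z\le C\rho$.

The integrand of $\eta_u$ vanishes on $\omega$. Outside $\omega$ we have $Z=z^0+\delta Z$ and $u^0=\Pi(Y^*z^0/\lambda)$. Apply Lemma \ref{trunc} with $\beta=0$ to the pairs $(Y,z^0+\delta Z)$ and $(Y^*,z^0)$. Together with $\|U-u^0\|\le C\sigma$, this gives $\eta_u\le C\sigma$.

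On $T$ we have $U=a$ and $|\delta Z|\le Cm=CtMh^{2s}/(Mh^s)^2$. Since $Mh^s\to\infty$, the lower bounds in (ii) follow from \eqref{onT}. Finally, if $\T=\T_\ell$, then \eqref{point} holds on all elements. Hence $\|\delta Y\|_\infty+\|\delta Z\|_\infty\to0$, which proves (iii).
\end{proof}

\begin{Theorem}\label{lower}
Assume \eqref{H} and $r<d/(3s)$. There are $f\in L^q(\Omega)$, $y_d\in L^r(\Omega)$ and levels $\ell_k\to\infty$ with the following properties.
\begin{enumerate}
\item[(a)] $j''(w)v^2\ge\frac\lambda2\|v\|^2$ for all $w\in U_{ad}$ and $v\in L^\infty(\Omega)$. In particular \eqref{os} has exactly one solution, and it satisfies \eqref{ssc}.
\item[(b)] For each scheme there is a refinement $\T$ of $\T_{\ell_k}$ on which every discrete solution satisfies, with $h=h_{\ell_k}$,
\[
\eta\le h^{d/2+\tau+\nu},\qquad\|e_u\|\ge\frac{h^{d/2+\tau}}{|\log h|^3},\qquad\|e_z\|_V\ge\frac{h^{d/2+\tau-\nu}}{|\log h|^4}.
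\]
Moreover $\|e_u\|\to0$ as $k\to\infty$.
\item[(c)] For the semi-discrete scheme $\T=\T_{\ell_k}$, $\|y_\T\|_\infty\le1$ and $N_\T\le h^{-\nu}$.
\end{enumerate}
Thus $\|\mathbf e\|/\eta\to\infty$ for both schemes. For the semi-discrete scheme, $N_\T^2$ in \eqref{weighted} cannot be replaced by a lower power. If $1/q+1/r\ge4s/d$, neither $d/(d+2\nu)$ nor $\gamma$ in \eqref{holder} can be increased, for either scheme.
\end{Theorem}
\begin{proof}
Choose balls $B_k\Subset\Omega$ with disjoint closures. Apply Lemma \ref{step} successively, with $B=B_k$ and with $(y^0,z^0)$ the sum of the pairs already constructed. Denote the new pair by $(y^k,z^k)$.

By (i) we may choose $\ell_k$ so large that the sum over $k$ of the norms in (i) is as small as we wish, and in particular less than $\eps_0$. We may also require that $\|f^k\|+\|y_d^k\|$ is at most $2^{-k}$ times each tolerance $h\rho$ of the earlier steps. Then the sums $f=\sum f^k$ and $y_d=\sum y_d^k$ satisfy the hypothesis of (ii) at every step. Since $F$ is as small as we wish, Lemma \ref{smooth} gives (a).

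The solution of \eqref{os} coincides with $(y^k,z^k,u^k)$ on $B_k$. Hence (ii) gives
\[
\eta\le C\rho,\qquad\|e_u\|\ge cth^{d/2},\qquad\|e_z\|_V\ge c\|e_z\|_{L^{2^*}(T)}\ge ctMh^{d/2+s}.
\]
The constants are determined before $\ell_k$ is chosen. We may therefore absorb each of them by one factor $L$, and \eqref{scales} gives the inequalities in (b). In the same way (iii) gives (c).

At step $k$, the difference $u-u^0$ is bounded by $b-a$ and vanishes outside $\bigcup_{i\ge k}B_i$. The measure of this set tends to zero, so $\|e_u\|\to0$. The last assertions follow by comparing powers of $h$, since $\tau=0$ when $1/q+1/r\ge4s/d$.
\end{proof}

\begin{Corollary}\label{threshold}
Fix $2\le r\le q\le\infty$ and either scheme. The following are equivalent.
\begin{enumerate}
\item[(a)] $r\ge d/(3s)$.
\item[(b)] For all $f\in L^q$, $y_d\in L^r$ and every solution of \eqref{os} satisfying \eqref{ssc}, there are $\delta,C>0$ such that $\|\mathbf e\|\le C\eta$ for all meshes and all discrete solutions with $\|e_u\|\le\delta$.
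\end{enumerate}
If $r<d/(3s)$, the estimate in (b) fails for a problem with $f\in L^\infty$ and strongly convex $j$.
\end{Corollary}
\begin{proof}
Theorem \ref{upper} shows that (a) implies (b). If $r<d/(3s)$, apply Theorem \ref{lower} with the exponents $\infty$ and $\max\{r,d/(4s)\}$, which satisfy \eqref{H}.
\end{proof}

\subsection{Failure of every local bound}
\begin{Theorem}\label{none}
Let $1/q+1/r>6s/d$. There are $f\in L^q(\Omega)$, $y_d\in L^r(\Omega)$ and positive numbers $\delta_k\to0$ with the following properties.
\begin{enumerate}
\item[(a)] The control $u\equiv a$ satisfies \eqref{os} and \eqref{ssc}, and $j(w)\ge j(u)+c\|w-u\|^2$ for all $w\in U_{ad}$.
\item[(b)] For both schemes, every $k$ and all $\ell\ge\ell(k)$, the discrete problem on $\T_\ell$ has a local minimizer in the sense of $L^2$ with $\delta_k/2\le\|e_u\|\le8\delta_k$. For fixed $k$, its estimator tends to zero as $\ell\to\infty$.
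\end{enumerate}
Hence there are no $\delta>0$ and no function $\Psi$, with $\Psi(0)=\Psi(0+)=0$, such that $\|e_u\|\le\Psi(\eta)$ whenever $\|e_u\|\le\delta$.
\end{Theorem}
\begin{proof}
\emph{Step 1. Construction.} Since $r\le q$, we have $d/r>3s$. Fix $\alpha$ with
\[
\max\{0,4s-d/q\}<\alpha<d/r-2s .
\]
Put $D=b-a$ and $\eps=1/100$. Choose balls $B_k\Subset\Omega$ with centres $x_k$ such that $d_k:=\min\{1,\dist(B_k,\bigcup_{i\ne k}B_i)\}>0$.

Let $n>2$, and let $\phi\in C_c^\infty(B(0,1))$ satisfy $0\le\phi\le1$. For small $\varrho_k$, let $Q_k=B(x_k,\varrho_k)$, and let $Q_k'$ be its translate by a vector of length $n\varrho_k$. Denote the rescaled copies of $\phi$ on these balls by $\phi_k$ and $\phi_k'$. Set
\[
y^k=-m_k\phi_k,\qquad z^k=\varrho_k^{-\alpha}\phi_k',
\]
where $m_k$, a fixed multiple of $\varrho_k^{\alpha-2s}$, is defined by
\begin{equation}\label{tune}
c_\I\,m_k\varrho_k^{-\alpha}(n\varrho_k)^{2s-d}|Q_k|D=\lambda\big(D+\tfrac32a\big).
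\end{equation}
Since $y^kz^k=0$, the generated control is $a$. By Lemma \ref{cut},
\[
\|f^k\|_q+\|y_d^k\|_r\le C\big(\varrho_k^{\alpha+d/q-4s}+\varrho_k^{d/r-2s-\alpha}\big).
\]
Both exponents are positive. For sufficiently small $\varrho_k$ we may therefore sum the pairs, and we obtain a solution of \eqref{os} with $u=a$ and $\Lambda=\lambda a$. For $\kappa<\lambda a$ the cone $\mathcal C_u^\kappa$ is $\{0\}$, so \eqref{ssc} holds.

Let $w=a+v\in U_{ad}$. We have $y_w-y=-G_w(vy)$ and $(y-y_d,y_w-y)=-(vz,y_w)$. Since $yz=0$ and $y\le0$, it follows that
\begin{equation}\label{exact}
j(w)-j(a)=\lambda a\|v\|_1+\frac\lambda2\|v\|^2+\frac12\|G_w(vy)\|^2-(vz,G_w(v|y|)).
\end{equation}
Let $\theta_k(w)\in[0,1]$ be the mean of $v/D$ over $Q_k\cup Q_k'$. The product of the means of $v/D$ over $Q_k$ and over $Q_k'$ is at most $\theta_k^2$. Distances between points of the two balls lie between $(n-2)\varrho_k$ and $(n+2)\varrho_k$. By \eqref{tune} we can thus fix $n$ large and $\phi$ close to $1$ in $L^1(B(0,1))$, independently of $k$ and $\varrho_k$, so that
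\begin{align}
(vz^k,\I(v|y^k|))&\le\lambda D|Q_k|\big(D+(\tfrac32+\eps)a\big)\theta_k^2,\label{diagup}\\
(Dz^k,\I(D|y^k|))&\ge\lambda D|Q_k|\big(D+(\tfrac32-\eps)a\big).\label{diaglow}
\end{align}

\emph{Step 2. A lower bound for $j$.} For $i\neq k$ we have $\dist(B_i,B_k)\ge d_id_k$. Hence
\[
\sum_{i\ne k}(vz^k,\I(v|y^i|))\le c_\I\Big(\sum_kd_k^{-d}(\|y^k\|+\|z^k\|)\Big)^2\|v\|^2\le\eps\lambda a\|v\|_1
\]
if the $\varrho_k$ are small enough. Here we used $\|v\|^2\le D\|v\|_1$, and that $\|y^k\|+\|z^k\|\to0$ with $\varrho_k$. On $Q_k\cup Q_k'$ the integral of $v$ is $2D|Q_k|\theta_k$, and that of $v^2$ is at least $2D^2|Q_k|\theta_k^2$. Put $E_k=\lambda aD|Q_k|$. Then \eqref{exact}, Lemma \ref{comp} and \eqref{diagup} give
\begin{equation}\label{barrier}
j(w)-j(a)\ge\eps\lambda a\|v\|_1+\sum_kE_k\big[(2-4\eps)\theta_k-(\tfrac32+\eps)\theta_k^2\big].
\end{equation}
The bracket is nonnegative on $[0,1]$, which proves (a). At $\theta_k=2/3$ it exceeds $0.6$.

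\emph{Step 3. An upper bound for $j$.} Let $w_k=a+D\mathbf 1_{Q_k\cup Q_k'}$ and $g=D|y^k|$. Apply Lemma \ref{cut} at $x_k$, with $h=\varrho_k$ and a cutoff $\chi$ independent of $\varrho_k$. It gives
\[
(A+w_k)(\chi\I g)=g+R,\qquad|R|+|\I g|\le Cm_k\varrho_k^{2s}\Theta_{\varrho_k}\le C\varrho_k^\alpha\Theta_{\varrho_k}.
\]
Here $C$ may depend on $k$ but not on $\varrho_k$. For small $\varrho_k$ we have $\chi=1$ on $Q_k'$. By \eqref{theta},
\[
|(z^k,G_{w_k}g-\I g)|\le\|z^k\|_{V^*}\|R\|_{V^*}\le C\varrho_k^{d+2s},\qquad\|G_{w_k}g\|^2\le C\varrho_k^{d+2\alpha}.
\]
Both quantities are $o(E_k)$ as $\varrho_k\to0$. So \eqref{exact} and \eqref{diaglow} yield, for small $\varrho_k$,
\begin{equation}\label{well}
j(w_k)-j(a)\le\big(\tfrac12+\eps+o(1)\big)E_k\le0.55\,E_k .
\end{equation}

\emph{Step 4. Discrete local minimizers.} Fix $k$. By \eqref{prior}, $j_\ell(w):=J(G_{w,\T_\ell}f,w)$ converges to $j(w)$ uniformly on $U_{ad}$. Let $U$ minimize $j_\ell$ over the controls of the scheme that satisfy $\theta_k\ge2/3$. This set is weakly compact, contains $Pw_k$ for large $\ell$, and $j_\ell$ is weakly lower semicontinuous on it. So $U$ exists.

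We have $Pw_k\to w_k$ in $L^2$. The functional $j$ is $L^2$-continuous on $U_{ad}$, because $y_{w'}-y_w=-G_{w'}((w'-w)y_w)$. By \eqref{well}, $j(U)-j(a)\le0.6E_k$ for large $\ell$. Now \eqref{barrier} excludes $\theta_k(U)=2/3$. The additional constraint is therefore inactive, and $U$ is a local minimizer of the discrete problem. With $\delta_k=D|Q_k|^{1/2}$, the bound $\theta_k(U)>2/3$ and \eqref{barrier} give
\[
\tfrac89\delta_k^2\le\|U-a\|^2\le D\|U-a\|_1\le60\,\delta_k^2 .
\]

It remains to show that $\eta\to0$. Let $Y,Z$ be the discrete state and adjoint state; they are bounded in $V$. Each has the form $W=G_{U,\T_\ell}\varphi$ with $\varphi$ bounded in $L^2$. For $i<\ell$ let $W'=G_{U,\T_i}\varphi$. By \eqref{inv} on both meshes and \eqref{prior},
\[
h_\ell^s\|AW\|\le C\|W-W'\|_V+C(h_\ell/h_i)^s\|W'\|_V\le Ch_i^s+C(h_\ell/h_i)^s .
\]
Letting $\ell\to\infty$ and then $i\to\infty$ shows that $\eta_y+\eta_z\to0$. Finally, the elementwise fractional Poincar\'e inequality gives
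\[
\eta_u^2\le\frac D\lambda\|(1-P)(YZ)\|_1\le\frac{2D}\lambda\|YZ-(PY)(PZ)\|_1\le Ch_\ell^s .\qedhere
\]
\end{proof}

\begin{Remark}
Under \eqref{H}, integrating Lemma \ref{growth} along a segment shows that \eqref{os} and \eqref{ssc} imply local optimality in $L^2$. For $1/q+1/r>6s/d$ they do not. Indeed, if $\frac32a$ is replaced by $3a$ in \eqref{tune}, Step 3 gives $j(w_k)<j(a)$, while $w_k\to a$ in $L^2$. So for $q=r$, the value $d/(3s)$ is also the exact threshold for the sufficiency of \eqref{ssc}.
\end{Remark}

\begin{Remark}
For $q<d/(2s)$ the classification is complete. In that range \eqref{H} is equivalent to $1/q+1/r\le6s/d$, and $\tau=0$ whenever $\nu>0$. For larger $q$ the threshold in Corollary \ref{threshold} is still exact, but two questions below it remain open. We have not determined the optimal exponent when $1/q+1/r<4s/d$. We also do not know whether some power of $\eta$ bounds the error when $1/q+1/r\le6s/d$ and \eqref{H} fails. Finally, the meshes in our examples are not claimed to arise from D\"orfler marking.
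\end{Remark}

\end{document}
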